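# Nasty Noise on Quantum Data Reduces to Oblivious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the nasty noise model of Bshouty, Eiron and Kushilevitz, an adversary inspects the entire sample and then decides which examples to corrupt. For classical data, random subsampling is known to reduce this adversary to one that never sees the sample. We prove such a reduction for quantum data. The examples are copies of an arbitrary state of dimension $d$, and the learner may use any entangled measurement. The adversary holds a purification of the whole sample, measures it to select a set of positions, and acts arbitrarily on the selected examples.

We show that $n$ examples chosen at random out of $\mathrm{poly}(n,\log d,1/\epsilon)$ are $\epsilon$-close in trace distance to a sample corrupted by an oblivious adversary. If the inserted examples are unentangled, the subsample is $\epsilon$-close to a mixture of i.i.d. samples. For noise on binary labels the overhead does not depend on $d$. The usual quantum de Finetti theorem needs an overhead exponential in the number of qubits. We replace it by a new de Finetti theorem, in trace distance, for states on $(AB)^m$ whose $A$-marginal is i.i.d. Its error does not depend on the dimension of $A$.

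We also prove two limits of subsampling. With entangled insertions, an i.i.d. conclusion requires $\Omega(d)$ examples. With $L$ labels it requires $\Omega(\sqrt L)$ examples, whereas the classical dependence on $L$ is polylogarithmic.

## 1 Introduction

The PAC model [21] assumes that examples are drawn independently and delivered intact. Models of noise relax this assumption in two ways: by what an adversary may do to an example, and by how the affected examples are selected. With *malicious noise* [19] they are selected by independent coin tosses. With *nasty noise*, introduced by Bshouty, Eiron and Kushilevitz [10], the adversary selects them after seeing the sample.

How much does the adversary gain by looking? The efficient algorithm of [10] already limits this gain by working with a secret random subsample. Blanc, Lange, Malik and Tan [7] asked whether the gain can always be removed, and proved that it can for adversaries that only insert examples. Blanc and Valiant [8] settled the question for classical data. On a domain of size $d$, a random subsample of $n$ out of $O(n^4\ln^2 d/\epsilon^4)$ examples behaves, up to error $\epsilon$, as though the adversary had never seen the data. Blanc, Huang, Malkin and Servedio [6] used this to show that efficient distribution-free learning with malicious noise implies efficient learning with nasty noise.

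In this work we answer the same question when the examples are quantum states. An observer cannot in general read a quantum sample without disturbing it. The most it can know while leaving the sample intact is a purification of it, so we give the adversary a purification. For classical data this includes the ability to read the sample. For quantum data it also lets the adversary make entangled measurements, and so steer the examples that it *keeps* into entangled states.

The classical proof conditions on the values of some examples until the others become nearly independent. Quantum examples have no values to condition on, and the known substitutes are not enough:

- The finite quantum de Finetti theorem [14] has error of order $d^2n/m$ for $n$ out of $m$ examples. It says nothing until $m$ is exponential in the number of qubits, and for general states this cannot be avoided. The version with constraints on marginals in [4] also depends polynomially on the dimension.
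- The results of Brandão and Harrow [9] and of Fawzi, Kueng, Markham and Oufkir [16] achieve a polylogarithmic dependence on $d$, but only for measurements made one copy at a time. That restriction can cost a learner exponentially many examples [12].

Our main result (Theorem 5) is that subsampling works for all learners, with an overhead polynomial in the number of qubits. Table 1 summarizes the bounds.

| | Label noise ($L$ labels) | Point and label noise (dimension $d$) |
|---|---|---|
| Classical data [8] | $O(n^4\ln^2L/\epsilon^4)$ | $O(n^4\ln^2d/\epsilon^4)$ |
| Quantum data (this work) | $O(n^8L^4\ln^2L/\epsilon^6)$ | $O(n^{12}\ln^2d/\epsilon^{10})$ |

Table 1: Sample sizes at which a subsample of $n$ examples reduces nasty noise to oblivious noise. In the last entry both adversaries may insert entangled states.

The reduction does nothing except discard examples, so it preserves efficiency. It extends the implication from malicious to nasty noise of [6] to quantum data (Corollary 6). It also makes every agnostic quantum learner tolerate nasty noise with unentangled insertions (Corollary 7).

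The main tool (Theorem 3) concerns permutation-invariant states on $m$ copies of a system $AB$ whose marginal on the $A$ systems is i.i.d. We show that these satisfy a de Finetti theorem in trace distance with no dependence on the dimension of $A$. To our knowledge such a theorem was not known. The first step of its proof, conditioning on measurement outcomes, is due to [9]. The new step (Lemma 2) passes from independence under separate measurements to independence in trace distance.

Section 3 contains the negative results, Section 4 the de Finetti theorem, and Section 5 the reductions.

Our model differs from that of Aliakbarpour, Braverman, Chia and Liu [2], whose adversary corrupts the classical outcomes of the learner's measurements. Our question also differs from that of finding the best achievable error, which for classical data is treated in [10, 5].

## 2 Preliminaries

All Hilbert spaces are finite-dimensional and all logarithms are natural. We write $\mathbb 1$ for the identity, $\|\cdot\|$ for the operator norm, and $\omega_U$ for the marginal of a state $\omega$ on a system $U$. The noise rate satisfies $0<\eta<1$.

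### 2.1 The PAC Model for Quantum Data

A *source* is a state $\rho$ on a space $\mathcal H$ of dimension $d\ge2$. A clean sample of size $m$ is $\rho^{\otimes m}$. Our reductions apply to every source and every task. For the corollaries we use the following form of the PAC model (compare [18]).

**Definition 1:** Let $\mathcal H=\mathcal H_0\otimes\mathbb C^2$. A *concept* is a projector $\Pi$ on $\mathcal H_0$. A source is *consistent* with $\Pi$ if it is supported on the range of $\Pi\otimes|1\rangle\langle1|+(\mathbb 1-\Pi)\otimes|0\rangle\langle0|$. A *hypothesis* is an operator $0\le h\le\mathbb 1$ on $\mathcal H_0$, and its error is
$$\mathrm{err}_\rho(h)=\mathrm{Tr}\,\rho\,\big(h\otimes|0\rangle\langle0|+(\mathbb 1-h)\otimes|1\rangle\langle1|\big).$$

Diagonal concepts and sources give the classical model. The superposition examples of Bshouty and Jackson [11] are consistent pure sources. The purification of a pure source carries no information, so the difficulty in this paper lies with mixed sources.

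### 2.2 Models of Noise

**Definition 2:** In the *Nasty Sample Noise* (NSN) model, $m$ copies of a purification of $\rho$ are prepared. The adversary knows $\rho$ and the learning algorithm, but not the algorithm's random choices. It holds all $m$ purifying systems and acts in two steps.

1. It applies any joint measurement to the purifying systems, keeping any quantum memory, and obtains a set $J\subseteq\{1,\dots,m\}$.
2. It receives the examples in $J$ and applies any joint operation to them and its memory. It returns $|J|$ systems, which take the places of those examples.

As in [10], $|J|$ must have the binomial distribution with parameters $m$ and $\eta$. The adversary is *separable* if step 2 ends with a classical outcome, after which each returned system is prepared separately in a state determined by that outcome.

If $\rho$ is diagonal, measuring the purifying systems in the corresponding basis reveals the sample. Hence every adversary of [10] is a separable NSN adversary.

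**Definition 3:** An *oblivious* adversary chooses, possibly at random, a state $\sigma$ with $(1-\eta)\sigma\le\rho$. Each position is then marked independently with probability $\eta$. Unmarked positions receive independent copies of $\sigma$. Marked positions receive any joint state chosen by the adversary, in tensor product with the unmarked ones.

The adversary is *malicious* if $\sigma=\rho$. It is *i.i.d.* if it chooses a state $\xi$ together with $\sigma$ and gives every marked position an independent copy of $\xi$.

An i.i.d. adversary produces a mixture of states $\pi^{\otimes n}$, where $\pi=(1-\eta)\sigma+\eta\xi$ is within trace distance $\eta$ of $\rho$.

Every decomposition of $\rho$ as a sum of positive operators is induced by a measurement of the purifying system. At equal sample sizes, therefore, an NSN adversary can imitate any oblivious adversary. Our concern is the converse.

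**Definition 4:** Suppose that each example consists of a quantum system and a classical label with $L\ge2$ possible values. A *Nasty Classification Noise* (NCN) adversary performs step 1 of Definition 2, obtaining $J$ and a new label for each position in $J$. It overwrites these labels and changes nothing else.

An *oblivious label* adversary chooses, possibly at random, one measurement of a single purifying system. Its outcome is "keep" with probability $1-\eta$ and is otherwise a new label. This measurement is applied independently to every example.

An oblivious label adversary also produces a mixture of states $\pi^{\otimes n}$ with $\pi$ within trace distance $\eta$ of $\rho$.

### 2.3 Quantum Information Basics

The trace distance is
$$T(\omega,\pi)=\tfrac12\|\omega-\pi\|_1=\max_{0\le P\le\mathbb 1}\mathrm{Tr}\,P(\omega-\pi).$$
It is jointly convex and does not increase under channels.

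We write $D$ for relative entropy and $I$ for mutual information. We use the chain rule, data processing, and the following standard facts (see [22]). First, $0\le I(U;V|W)\le2\ln\dim V$. Second, if $U_1,\dots,U_\ell$ are in a product state, then $\sum_jI(U_j;V)\le I(U_1\cdots U_\ell;V)$.

**Claim 1:** Given states $\omega_{UV}$ and $\pi_U$, there is an extension $\pi_{UV}$ of $\pi_U$ with $T(\omega_{UV},\pi_{UV})\le\sqrt{D(\omega_U\|\pi_U)}$. If $V$ is classical in $\omega$, it can be taken classical in $\pi$.

Indeed, Uhlmann's theorem gives an extension with the same fidelity $F$ as the marginals. Now use $F^2\ge e^{-D}$ and $T\le\sqrt{1-F^2}$. For the last assertion, dephase $V$.

**Claim 2:** Every state satisfies $\omega_{UV}\le(\dim V)\,\omega_U\otimes\mathbb 1_V$.

This holds because averaging $\omega$ over conjugation by the $(\dim V)^2$ Weyl operators on $V$, one of which is the identity, gives $\omega_U\otimes\mathbb 1_V/\dim V$.

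Finally, we use the recovery theorem of Fawzi and Renner [17], converted from fidelity to trace distance as above.

**Theorem 1:** For every state $\omega_{UVW}$ there is a channel $\mathcal R$ from $W$ to $VW$ such that
$$T\big(\omega_{UVW},(\mathrm{id}_U\otimes\mathcal R)(\omega_{UW})\big)\le\sqrt{I(U;V|W)}.$$

## 3 Lower Bounds for Subsampling

The *$n$-subsample* of a sample is obtained by permuting the examples uniformly at random and keeping the first $n$. This section explains two features of our positive results: the oblivious adversary must be allowed entangled insertions, and the dependence on $L$ must be polynomial. Part (a) below is the familiar antisymmetric example (see [14]). Part (b) shows that the adversary can produce this example by changing classical labels alone.

**Theorem 2:** Let $n=2\lceil40/\eta^2\rceil$ and $n\le m\le q$. In each of the following cases there are a source and an adversary for which the $n$-subsample has trace distance more than $0.9$ from every mixture of states $\pi^{\otimes n}$:

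(a) the NSN model with $d=q+1$;

(b) the NCN model with a quantum system of dimension $q$ and $L=q^2+1$ labels.

**Proof:** In both cases the adversary puts each position into $J$ independently with probability $\eta$. It prepares a totally antisymmetric state of $|J|$ systems of dimension $q$, which exists because $|J|\le q$.

In case (a), let $\rho=|0\rangle\langle0|$. The adversary inserts the antisymmetric state, using the subspace orthogonal to $|0\rangle$. To *decode* an example, measure whether it is $|0\rangle$. Fail if it is, and otherwise keep the system.

In case (b), let the quantum system be maximally mixed and let the label always be $L$. The adversary then shares a maximally entangled state with every example. It teleports [3] the antisymmetric state into the examples in $J$, and writes each of its Bell outcomes, a number in $\{1,\dots,q^2\}$, as the corresponding label. To decode an example, fail if its label is $L$. Otherwise apply the teleportation correction named by the label.

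Consider the following test. Split the $n$ examples into pairs and decode them. Call a pair *live* if neither decoding fails. Apply the swap test to every live pair, and accept if there are at least five live pairs and all are found antisymmetric.

On $\pi^{\otimes n}$ the pairs are independent. A live pair is in a state $\pi'\otimes\pi'$, and is found antisymmetric with probability $(1-\mathrm{Tr}\,\pi'^2)/2\le1/2$. So the test accepts with probability at most $1/32$.

On the subsample every live pair is found antisymmetric. The number of live pairs is binomial with mean $\mu\ge40$. By Chebyshev's inequality it is at most four with probability at most $\mu/(\mu-4)^2<1/32$. The two acceptance probabilities thus differ by more than $15/16$. □

## 4 A de Finetti Theorem with a Fixed Marginal

Throughout this section there are $m$ *sites* $A_iB_i$, with $\dim B=b\ge2$. The state $\tau$ is invariant under permutations of the sites, and its marginal on $A_1\cdots A_m$ is $\rho^{\otimes m}$. In the applications, $A_i$ is a clean example and $B_i$ is the adversary's decision about it.

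**Theorem 3:** There is an absolute constant $c$ with the following property. If $0<\epsilon\le1$ and $m\ge c\,n^8b^4\ln^2b/\epsilon^6$, then the marginal of $\tau$ on $n$ sites is within trace distance $\epsilon$ of a mixture of states $\theta^{\otimes n}$, each satisfying $\theta_A=\rho$.

The proof uses three lemmas. The first says that a few $A$ systems are almost independent of any small set of other sites.

**Lemma 1:** Let $U$ and $G$ be disjoint sets of $u\ge1$ and $g$ sites. Then
$$I(A_U;A_GB_G)\le\frac{2g\ln b}{\lfloor(m-g)/u\rfloor}.$$

**Proof:** Choose $\ell=\lfloor(m-g)/u\rfloor$ disjoint sets of $u$ sites outside $G$, and let $W$ be their union. All the $A$ systems are independent. By symmetry,
$$\ell\,I(A_U;A_GB_G)\le I(A_W;A_GB_G)=I(A_W;B_G|A_G)\le2g\ln b.\qquad\square$$

The second lemma is the central step. Suppose that $AB$ is correlated, in the same way, with each of many blocks, while $A$ alone is almost independent of all of them. We show that two of the blocks must then have a correlation that separate measurements can detect.

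**Lemma 2:** Let $k\ge2$, and let $\omega$ be a state on $ABR_1\cdots R_k$ that is invariant under permutations of the $R_l$. Put $\kappa=I(A;R_1\cdots R_k)$. Suppose that, for every orthonormal basis, measuring $R_1$ and $R_2$ in that basis gives outcomes with mutual information at most $\iota$. Then
$$T(\omega_{ABR_1},\omega_{AB}\otimes\omega_{R_1})\le2\sqrt\kappa+\frac{3b}{\sqrt k}+6b\,\iota^{1/4}.$$

**Proof:** Denote the left side by $T_0$. Write $R$ for a single block and $G=R_1\cdots R_k$. For an operator $Z$ on $R$ or on $ABR$, let $\bar Z$ be the average of the $k$ operators obtained by letting $R$ be $R_1,\dots,R_k$.

*Step 1: a centered witness.* Choose $0\le P\le\mathbb 1$ attaining $T_0$. Let $Q=\mathrm{Tr}_R[P(\mathbb 1\otimes\omega_R)]$ and $M=P-Q\otimes\mathbb 1_R$. Since $0\le Q\le\mathbb 1$, the operator $M$ is Hermitian with $\|M\|\le1$. It satisfies
$$\mathrm{Tr}\,\bar M\omega=T_0,\qquad\mathrm{Tr}_R[M(\mathbb 1\otimes\omega_R)]=0.$$
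By Claim 1, the state $\omega_A\otimes\omega_G$ has an extension $\omega'$ to $ABG$ with $T(\omega,\omega')\le\sqrt\kappa$. Together with Claim 2, this gives
$$T_0\le2\sqrt\kappa+\mathrm{Tr}\,\bar M\omega',\qquad\omega'\le b\,\omega_A\otimes\mathbb 1_B\otimes\omega_G.\tag{1}$$

*Step 2: a triangular splitting.* Write $\omega_A=\sum_ip_i|i\rangle\langle i|$ with $p_1\ge p_2\ge\cdots$, and let $u,v$ index a basis of $B$. The entries $M_{iu,jv}=\langle iu|M|jv\rangle$ are operators on $R$, each with expectation zero in $\omega_R$.

Let $K$ have entries $M_{iu,jv}$ for $i<j$, entries $\frac12M_{iu,jv}$ for $i=j$, and zero entries for $i>j$. Then $M=K+K^\dagger$. By the Cauchy–Schwarz inequality,
$$\mathrm{Tr}\,\bar M\omega'\le2\big(\mathrm{Tr}\,\bar K^\dagger\bar K\omega'\big)^{1/2}.\tag{2}$$
For $\alpha=(i,u,j,v)$ with $i\le j$, put $r_\alpha=\sqrt{p_j/b}\;M_{iu,jv}$. Applying the operator inequality in (1) and expanding in these bases gives
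$$\mathrm{Tr}\,\bar K^\dagger\bar K\omega'\le b^2\sum_\alpha\mathrm{Tr}\,\bar r_\alpha^\dagger\bar r_\alpha\,\omega_G.\tag{3}$$
The purpose of the splitting is that $p_j\le p_i$ in every term. As a result, both of the following sums are bounded:
$$\sum_\alpha r_\alpha^\dagger r_\alpha\le\frac1b\sum_{j,v}p_j\langle jv|M^2|jv\rangle\le\mathbb 1,\qquad\sum_\alpha r_\alpha r_\alpha^\dagger\le\frac1b\sum_{i,u}p_i\langle iu|M^2|iu\rangle\le\mathbb 1.$$

Write each $r_\alpha$ as $x+\mathrm iy$ with $x,y$ Hermitian, and let $(s_a)$ list all these Hermitian operators. Each has expectation zero in $\omega_R$. The identity $r^\dagger r+rr^\dagger=2(x^2+y^2)$ gives
$$\sum_as_a^2\le\mathbb 1,\qquad\sum_\alpha\bar r_\alpha^\dagger\bar r_\alpha\le2\sum_a\bar s_a^{\,2}.$$
Expanding $\bar s_a^{\,2}$ and using the symmetry of $\omega_G$, we obtain
$$\sum_\alpha\mathrm{Tr}\,\bar r_\alpha^\dagger\bar r_\alpha\,\omega_G\le2\Big(\frac1k+|W|\Big),\qquad\text{where }W=\sum_a\mathrm{Tr}\,(s_a\otimes s_a)\,\omega_{R_1R_2}.\tag{4}$$

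*Step 3: a random product measurement.* Let $s=\sum_ag_as_a$, with independent real standard Gaussians $g_a$. Then $W=\mathbb E\,\mathrm{Tr}\,(s\otimes s)\,\omega_{R_1R_2}$.

We need the fourth-moment case of the noncommutative Khintchine inequality (see [20]), which is short enough to prove. We have
$$\mathbb E\,s^4=\sum_{a,a'}s_a^2s_{a'}^2+\sum_{a,a'}s_as_{a'}^2s_a+\sum_{a,a'}(s_as_{a'})^2.$$
The first two sums have norm at most $1$. So does the third, by the inequality $\|\sum Z^2\|\le\|\sum ZZ^\dagger\|^{1/2}\|\sum Z^\dagger Z\|^{1/2}$ applied to the operators $Z=s_as_{a'}$. Hence $\mathbb E\,\mathrm{Tr}\,s^4\omega_R\le3$.

Fix $s$ and measure $R_1$ and $R_2$ in an eigenbasis of $s$. Let $\mu$ be the joint distribution of the outcomes and $\nu$ the product of its marginals. Let $f=x_1x_2$ be the product of the two observed eigenvalues. Then $\mathbb E_\nu f=0$.

Since $f^2\le(x_1^4+x_2^4)/2$, both $\mathbb E_\mu f^2$ and $\mathbb E_\nu f^2$ are at most $\mathrm{Tr}\,s^4\omega_R$. Also $\sum(\sqrt\mu-\sqrt\nu)^2\le D(\mu\|\nu)\le\iota$. Therefore
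$$|\mathbb E_\mu f|=\Big|\sum f\,(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)\Big|\le\sqrt\iota\,\big(2\mathbb E_\mu f^2+2\mathbb E_\nu f^2\big)^{1/2}\le2\sqrt{\iota\,\mathrm{Tr}\,s^4\omega_R}.$$
Averaging over $s$ gives $|W|\le2\sqrt{3\iota}\le4\sqrt\iota$. By (1)–(4),
$$T_0\le2\sqrt\kappa+2b\sqrt{2/k+8\sqrt\iota},$$
which implies the lemma. □

The third lemma makes $\iota$ small by measuring some of the sites, following [9]. In Section 5.2 this measurement must avoid the examples that the adversary has taken. We therefore fix an arbitrary channel $\Phi$ from $AB$ to a system $X$, write $X_i$ for its output on site $i$, and measure only such outputs. Let $m_0=\lceil m/2\rceil$.

**Lemma 3:** There is an absolute constant $c_1$ with the following property. Let $N\ge1$, $0<\delta\le1$ and $m\ge c_1N^2b^4\ln^2b/\delta^6$. Then there are a measurement of the systems $X_i$ with $i>m_0$, and for each outcome $y$ a state $\theta_y$ on $AB$ with $A$-marginal $\rho$, such that
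$$\delta_y:=T\big(\tau^y_{A_1B_1X_2\cdots X_{N+1}},\ \theta_y\otimes\tau^y_{X_2\cdots X_{N+1}}\big)\quad\text{satisfies}\quad\mathbb E_y\,\delta_y\le\delta.$$
Here $\tau^y$ is the state of the first $m_0$ sites given $y$, which is again permutation-invariant. If the $B_i$ are classical, then $B$ is classical in $\theta_y$.

**Proof:** Let $t=\lceil4\cdot18^4Nb^4\ln b/\delta^4\rceil$. Choose $c_1$ so that $m\ge288\,tN\ln b/\delta^2$.

Take disjoint blocks of $N$ sites each: $R_1,\dots,R_t$ among sites $2,\dots,m_0$, with $R_1=\{2,\dots,N+1\}$, and $R'_1,\dots,R'_t$ among the sites after $m_0$. Apply $\Phi$ to every site in these blocks.

Measure $R'_1,R'_2,\dots$ in turn. Given the outcomes $y$ so far, measure the next block in an orthonormal basis that maximizes the mutual information between the outcome and $R_1$. Denote this maximum by $\iota(y)$, and let $Y_j$ be the first $j$ outcomes. By the chain rule,
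$$\sum_{j=0}^{t-1}\mathbb E\,\iota(Y_j)=I(R_1;Y_t).$$
By data processing, the right side is at most the mutual information in $\tau$ between the sites of $R_1$ and those of $R'_1,\dots,R'_t$. The $A$ systems of $R_1$ contribute at most $2N\ln b$, by Lemma 1 with $u=N$ and $g=tN$. Its $B$ systems add at most $2N\ln b$. So for some $j<t$,
$$\mathbb E\,\iota(Y_j)\le4N\ln b/t.$$

Our measurement stops after $j$ blocks, with outcome $Y=Y_j$. Given $Y=y$, the block $R'_{j+1}$ is interchangeable with $R_2$. By data processing, Lemma 2 therefore applies to site $1$ and $R_1,\dots,R_t$ with $\iota=\iota(y)$.

Let $\kappa(y)$ be $I(A_1;R_1\cdots R_t)$ in the conditional state, and let $\kappa'(y)=D(\tau^y_{A_1}\|\rho)$. By data processing and Lemma 1 with $u=1$ and $g=2tN$,
$$\mathbb E\,[\kappa(Y)+\kappa'(Y)]=I(A_1;YR_1\cdots R_t)\le\frac{8tN\ln b}{m}\le\frac{\delta^2}{36}.$$
Claim 1 gives an extension $\theta_y$ of $\rho$ within distance $\sqrt{\kappa'(y)}$ of $\tau^y_{A_1B_1}$, classical on $B$ if $B_1$ is. Lemma 2 and Jensen's inequality now give
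$$\mathbb E\,\delta_y\le\frac\delta6+\frac{2\delta}6+\frac{3b}{\sqrt t}+6b\Big(\frac{4N\ln b}{t}\Big)^{1/4}\le\frac\delta2+9b\Big(\frac{4N\ln b}{t}\Big)^{1/4}\le\delta.\qquad\square$$

**Proof of Theorem 3:** Apply Lemma 3 with $\Phi$ the identity, $N=n$ and $\delta=\epsilon/n$. Let $\tau^y_{(j)}$ be the marginal of $\tau^y$ on $j$ sites. Discarding sites gives $T(\tau^y_{(j+1)},\theta_y\otimes\tau^y_{(j)})\le\delta_y$ for $0\le j<n$. By the triangle inequality,
$$T\big(\tau^y_{(n)},\theta_y^{\otimes n}\big)\le n\delta_y.\tag{5}$$
The marginal of $\tau$ on $n$ sites is $\mathbb E_y\,\tau^y_{(n)}$, so averaging (5) proves the theorem. □

## 5 Reduction Theorems for Learning with Nasty Noise

Let $\mathcal A$ be any algorithm that uses $n$ examples. The reduction is the same as in the classical case [7, 8].

**Algorithm Subsample($\mathcal A$):**

1. Request $m$ examples.
2. Choose $n$ distinct positions uniformly at random, in random order, and discard all other examples.
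3. Run $\mathcal A$ on the chosen examples.

The measurements of Section 4 appear only in the analysis.

Fix an NSN or NCN adversary. Let $A_i$ be the $i$th clean example, and let the classical system $B_i$ record the adversary's decision about it, with $B_i=0$ exactly when $i\notin J$. Let $\tau$ be the state of the sites $A_iB_i$ after step 1 of the adversary and a uniformly random permutation.

Step 1 does not act on the examples, so the $A$-marginal of $\tau$ is $\rho^{\otimes m}$ and Section 4 applies. Moreover, since $|J|$ is binomial and the order is uniform, the events $B_i\ne0$ are independent with probability $\eta$. This lets us fix the noise rate exactly.

**Lemma 4:** For this $\tau$, the states $\theta_y$ of Lemma 3 can be chosen to satisfy also $\Pr_{\theta_y}[B\ne0]=\eta$, with the bound $\mathbb E\,\delta_y\le3\delta$.

**Proof:** Let $\hat\eta$ be the fraction of the first $m_0$ sites that have $B_i\ne0$. Then
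$$\mathbb E\,|\hat\eta-\eta|\le\frac1{2\sqrt{m_0}}\le\delta.\tag{6}$$
By symmetry, $\Pr[B_1\ne0\mid y]=\mathbb E[\hat\eta\mid y]$. So $\eta_y:=\Pr_{\theta_y}[B\ne0]$ satisfies $\mathbb E\,|\eta_y-\eta|\le2\delta$.

If $\eta_y>\eta$, modify $\theta_y$ by resetting a nonzero $B$ to $0$ with probability $(\eta_y-\eta)/\eta_y$. If $\eta_y<\eta$, change $B=0$ to $B=1$ with probability $(\eta-\eta_y)/(1-\eta_y)$. This preserves the $A$-marginal and moves $\theta_y$ by at most $|\eta_y-\eta|$. □

### 5.1 Nasty Classification Noise

**Theorem 4:** There is an absolute constant $c$ with the following property. Let $0<\epsilon\le1$ and $m\ge c\,n^8L^4\ln^2L/\epsilon^6$. For every source with $L$ classical labels and every NCN adversary, the $n$-subsample is within trace distance $\epsilon$ of a sample produced by an oblivious label adversary of the same rate.

**Proof:** Number the labels $1,\dots,L$, and let $B_i$ be the new label when $i\in J$. Thus $b=L+1$. Apply Lemma 4 with $\Phi$ the identity, $N=n$ and $\delta=\epsilon/(3n)$. By (5), the first $n$ sites are within distance $\epsilon$ of $\mathbb E_y\,\theta_y^{\otimes n}$.

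Each $\theta_y$ has the form $\sum_u\rho_u\otimes|u\rangle\langle u|$, with $\sum_u\rho_u=\rho$ and $\mathrm{Tr}\,\rho_0=1-\eta$. It is therefore induced by a measurement of a single purifying system, as in Definition 4. Overwriting the labels as directed by the $B_i$, and then discarding the $B_i$, does not increase the distance. □

### 5.2 Nasty Sample Noise

We now come to the main theorem. The inserted systems may be entangled with the kept examples, and they are too large to be included in $B$. We first apply Lemma 4 to the kept examples and the one-bit decisions. We then use the fact that $n$ inserted systems hold only $O(n\ln d)$ information about everything else.

**Theorem 5:** There is an absolute constant $c$ with the following property. Let $0<\epsilon\le1$ and
$$m\ge c\,\frac{n^{12}\ln^2d}{\epsilon^{10}}.$$
For every source of dimension $d$ and every NSN adversary, the $n$-subsample is within trace distance $\epsilon$ of a sample produced by an oblivious adversary of the same rate. If the NSN adversary is separable, the oblivious adversary can be taken to be i.i.d.

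**Proof:** Set
$$\delta=\frac\epsilon{15n},\qquad\ell=\Big\lceil\frac{2n\ln d}{\delta^2}\Big\rceil,\qquad N=n+\ell.$$
Let $B_i$ be the indicator of $i\in J$, so that $b=2$. For a suitable $c$, the condition on $m$ in Lemma 3 holds.

Fix a pure state of $\mathcal H$, called *blank*. Let $\Phi$ keep $B$, keep the example if $B=0$, and replace the example by a blank if $B=1$. We write its output as $X=BA'$.

*Step 1: the corrupted sample.* After step 2 of the adversary, describe position $i$ by $X_i=B_iA'_i$ and a further system $C_i$ of dimension $d$:

- If $B_i=0$, then $A'_i$ is the kept example and $C_i$ is blank.
- If $B_i=1$, then $A'_i$ is blank and $C_i$ is the inserted system.

Let $\omega$ be the resulting state after the random permutation. The learner's subsample is obtained from the first $n$ positions by a channel, which selects $A'_i$ or $C_i$ according to $B_i$.

Step 2 of the adversary does not act on the kept examples. Hence the $X$-marginal of $\omega$ is $\Phi^{\otimes m}(\tau)$. The measurement of Lemma 3 acts only on $X$ systems, so it can be applied to $\omega$, and its outcome $y$ has the same distribution. The conditional state $\omega^y$ of the first $m_0$ positions is permutation-invariant, and its $X$-marginal is that of $\tau^y$.

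Take $\theta_y$ from Lemma 4. Then
$$\vartheta_y:=\Phi(\theta_y)=(1-\eta)\,|0\rangle\langle0|\otimes\sigma_y+\eta\,|1\rangle\langle1|\otimes\mathrm{blank},$$
for a state $\sigma_y$ with $(1-\eta)\sigma_y\le\rho$. For every set $U\subseteq\{2,\dots,m_0\}$ of size at most $N$,
$$T\big(\omega^y_{X_1X_U},\ \vartheta_y\otimes\omega^y_{X_U}\big)\le\delta_y,\qquad\mathbb E\,\delta_y\le3\delta.\tag{7}$$

*Step 2: including the inserted systems.* Fix $y$ and let $V=\{2,\dots,n\}$. By the chain rule in $\omega^y$,
$$\sum_{j=1}^{\ell}I(X_{n+j};C_V\mid X_VX_{n+1}\cdots X_{n+j-1})\le2n\ln d.$$
Some term is at most $\delta^2$. Exchanging positions $1$ and $n+j$, we find a set $U\supseteq V$, with $1\notin U$ and $|U|\le N$, such that $I(X_1;C_V|X_U)\le\delta^2$.

Theorem 1 gives a channel $\mathcal R$ from $X_U$ to $X_UC_V$ that takes $\omega^y_{X_1X_U}$ to within $\delta$ of $\omega^y_{X_1X_UC_V}$. Discarding $X_1$ shows that it also takes $\omega^y_{X_U}$ to within $\delta$ of $\omega^y_{X_UC_V}$. Apply $\mathcal R$ to both states in (7), and discard $X_{U\setminus V}$. This gives
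$$T\big(\omega^y_{X_1X_VC_V},\ \vartheta_y\otimes\omega^y_{X_VC_V}\big)\le\gamma_y:=\delta_y+2\delta,\qquad\mathbb E\,\gamma_y\le5\delta.\tag{8}$$

*Step 3: replacing the kept examples.* From now on restrict $\omega^y$ to the first $n$ positions. Let $\Gamma_i$ be the channel that replaces $A'_i$ by a fresh copy of $\sigma_y$ if $B_i=0$, and does nothing if $B_i=1$. It fixes $\vartheta_y$.

The difference $\omega^y-\Gamma_1(\omega^y)$ is supported on $B_1=0$, where $C_1$ is blank. Its trace norm is therefore unchanged when $C_1$ is discarded, and (8) gives $T(\omega^y,\Gamma_1(\omega^y))\le2\gamma_y$. By symmetry the same holds for every $\Gamma_i$. The triangle inequality and contractivity then give
$$T(\omega^y,\tilde\omega^y)\le2n\gamma_y,\qquad\text{where }\tilde\omega^y=\Gamma_1\cdots\Gamma_n(\omega^y).\tag{9}$$

In $\tilde\omega^y$, given $B_1,\dots,B_n$, the kept examples are independent copies of $\sigma_y$, in tensor product with the inserted systems. By (8) and the telescoping used for (5), the law of $B_1,\dots,B_n$ is within $n\gamma_y$ of that of $n$ independent bits of bias $\eta$. Replace it by this product law, retaining the conditional states of the inserted systems. For patterns of probability zero, choose those states arbitrarily.

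The result, mixed over $y$, is exactly a sample as in Definition 3. The total error is at most $3n\,\mathbb E\gamma_y\le\epsilon$.

*Step 4: separable adversaries.* Now each position has a classical description $(B_i,\xi_i)$, where $\xi_i$ is the state prepared in $C_i$. Given the descriptions, the $C_i$ are in a product state and are uncorrelated with all other systems. Conditioning on $y$ does not change this.

Let $w$ be the multiset of descriptions of the first $m_0$ positions. Given $y$ and $w$, their order is uniform. So the first $n$ descriptions are drawn from $w$ without replacement. As in [15], drawing them with replacement changes their law by at most $n^2/(2m_0)\le n\delta$.

Let $\xi_w$ be the average of the inserted states in $w$, or any state if there are none. Changing the probability of $B_i=1$ from $\hat\eta$ to $\eta$ costs at most $n\delta$ on average, by (6). After these changes, each position independently receives $\xi_w$ with probability $\eta$.

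The state $\tilde\omega^y$ is obtained from its $BC$-marginal by filling in copies of $\sigma_y$ and blanks. By (9), the subsample is therefore within $10n\delta+2n\delta\le\epsilon$ of
$$\mathbb E_{y,w}\,\big((1-\eta)\sigma_y+\eta\,\xi_w\big)^{\otimes n}.\qquad\square$$

### 5.3 Efficient Learning with Nasty Noise

By Theorems 4 and 5, whatever task $\mathcal A$ solves against oblivious adversaries, Subsample($\mathcal A$) solves against the corresponding nasty ones, with success probability smaller by at most $\epsilon$. We record two consequences for PAC learning. In both, the new sample size is polynomial in $n$, $\ln d$ and $1/\epsilon$. The first extends the classical implication of [6], though with polynomial rather than logarithmic dependence on the added failure probability.

**Corollary 6:** Suppose that $\mathcal A$ uses $n$ examples and, for every source consistent with a concept in a class $\mathcal C$, achieves error at most $\epsilon_0$ with probability $1-\beta$ against every malicious adversary of rate $\eta$. Then, on the same sources, Subsample($\mathcal A$) achieves error at most $(1-\eta)\epsilon_0+\eta$ with probability $1-\beta-\epsilon$ against every NSN adversary of rate $\eta$.

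**Proof:** By Theorem 5 we may pass to an oblivious adversary, and we condition on its choice of $\sigma$. Since $(1-\eta)\sigma\le\rho$, the state $\sigma$ is consistent with the same concept as $\rho$. The sample is a malicious sample from $\sigma$, so $\mathrm{err}_\sigma(h)\le\epsilon_0$ with probability $1-\beta$. Finally, $\rho-(1-\eta)\sigma$ is positive with trace $\eta$, so $\mathrm{err}_\rho(h)\le(1-\eta)\,\mathrm{err}_\sigma(h)+\eta$. □

In particular, the malicious error $\eta/(1-\eta)$ of [19] becomes the nasty error $2\eta$ of [10].

For a class $\mathcal C$, write $\mathrm{opt}(\rho)=\inf_{\Pi\in\mathcal C}\mathrm{err}_\rho(\Pi)$.

**Corollary 7:** Suppose that for every state $\pi$, given $\pi^{\otimes n}$, algorithm $\mathcal A$ achieves error at most $\mathrm{opt}(\pi)+\Delta$ with probability $1-\beta$. Then, for every source $\rho$ and every separable NSN adversary, Subsample($\mathcal A$) achieves error at most $\mathrm{opt}(\rho)+2\eta+\Delta$ with probability $1-\beta-\epsilon$. For classical binary labels, the same holds against every NCN adversary with $m=O(n^8/\epsilon^6)$.

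**Proof:** By Theorem 5 or Theorem 4 we may assume that the input is $\pi^{\otimes n}$ with $T(\pi,\rho)\le\eta$. Passing from $\pi$ to $\rho$ changes both $\mathrm{err}(h)$ and $\mathrm{opt}$ by at most $\eta$. □

The same argument applies to other procedures that are correct on all i.i.d. inputs, such as shadow tomography [1] and agnostic tomography [13]. Against a separable adversary, their guarantees hold with respect to a state within trace distance $\eta$ of the source.

## 6 Conclusion

An adversary that holds a purification of the sample, and uses it to select which examples to corrupt, is equivalent to an oblivious adversary up to an overhead polynomial in the sample size and the number of qubits. This holds against all learners, including those that use entangled measurements. The underlying reason is that a de Finetti theorem need not pay for the dimension of a system whose marginal is already i.i.d.

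Several questions remain open.

- With entangled insertions, our oblivious adversary need not be i.i.d. Theorem 2 shows that subsampling cannot avoid this, but it does not rule out other reductions. We do not know whether every task with classical output that is solvable against i.i.d. adversaries is solvable, with polynomial overhead, against entangled insertions.
- Our adversary selects a classical set of positions. An adversary that corrupts positions in superposition is not covered.
- We have not optimized the exponents in Theorems 3–5, and their correct values are unknown.
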